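# Online Clustering of Bandits Under Adversarial Contexts: Minimax Regret in Polynomial Time for Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In online clustering of bandits, a learner serves $u$ users whose preference vectors in $\mathbb R^d$ take at most $m$ distinct values. The standard algorithms need a gap between clusters, together with contexts that are random or randomly perturbed. Li et al. (2025) left adversarial contexts as an open problem. We remove both requirements. An adaptive adversary chooses $K$ arms in each round, after which a uniformly random user arrives. We give an algorithm, ScoutCLUB, that runs in time polynomial in all parameters, including $m$. Its regret over $T$ rounds is $\widetilde O(\sqrt{\min\{m,d,K\}\,uT})$ once $u$ exceeds a fixed polynomial in $m$, $d$ and $\log T$. A matching lower bound holds even for a learner that is told the $m$ preference vectors. Thus, with polynomially many users, learning the clusters costs only logarithmic factors in the minimax regret and meets no computational barrier. The main new tool is a transfer lemma, which lets tests designed for independent samples run on data generated by an adaptive adversary.

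## 1 Introduction

A contextual linear bandit presents the learner with a set of feature vectors in each round. The learner selects one and receives a reward that is linear in an unknown preference vector (Abbasi-Yadkori et al., 2011). A platform with $u$ users could run a separate bandit for each, but every user would then pay to learn $d$ parameters.

*Online clustering of bandits* (Gentile et al., 2014) aims to avoid this cost when the users form $m$ unknown clusters. The CLUB algorithm and its successors estimate each user's vector separately, and disconnect two users whose estimates are far apart. Their analyses need a gap $\gamma$ between clusters and a lower bound $\lambda_x$ on the eigenvalues of the context covariance. Gentile et al. asked whether their statistical assumptions could be dropped. Li et al. (2025) weakened these assumptions and also treated Gaussian perturbations of adversarial contexts. They left the unperturbed case open (their Remark 3).

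Even under those assumptions, the guarantees charge each user about $d/(\gamma^2\lambda_x)$ rounds, which is the time needed to learn that user alone to accuracy $\gamma$. General contextual bandit methods avoid this charge by searching over all sets of $m$ vectors, in time exponential in $md$. This leads to the following question.

> *With arbitrary contexts and no gap, can an efficient learner match the worst-case regret of one that already knows the clusters' preference vectors?*

We show that it can, provided the number of users is at least a polynomial in $m$, $d$ and $\log T$.

**Main contributions.** Let $\kappa=\min\{m,d,K\}$.

- We propose ScoutCLUB and prove that its regret is $\widetilde O(\sqrt{\kappa uT})+\mathrm{poly}(m,d,\log T)\sqrt T$ against an adaptive context adversary (Theorem 1). It needs no gap, diversity, smoothing or balance of cluster sizes. The exponent of its running time is an absolute constant.
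- We complement this with a lower bound of $\Omega(\sqrt{\kappa uT})$ for known preference vectors (Theorem 2). The two bounds determine the minimax regret of a large population for every ordering of $m$, $d$ and $K$. To our knowledge, the upper bound for $m\ll\min\{d,K\}$ is new even with unlimited computation.
- We prove a transfer lemma (Lemma 5). Although the adversary reacts to all past noise, the statistics of randomly chosen users behave as if they had been collected independently on a context sequence fixed in advance.

The polynomial has a very large degree, in the hundreds with our unoptimized parameters. The result therefore concerns what is possible in polynomial time, and we report no experiments.

**Table 1.** Regret bounds, with logarithmic factors omitted.

| Algorithm | Contexts | Gap needed | Regret | Computation |
|---|---|---|---|---|
| UniCLUB, SACLUB (Li et al., 2025) | diverse i.i.d., or smoothed | yes | $\frac{ud}{\gamma^2\lambda_x}+d\sqrt{mT}$ | polynomial |
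| Separate LinUCB | adversarial | no | $d\sqrt{uT}$ | polynomial |
| Hu et al. (2021) | adversarial | no | $\sqrt{mduT}+d\sqrt{mT}$ | nonconvex programs |
| SquareCB over a net | adversarial | no | $\sqrt{\min\{d,K\}(u+md)T}$ | exponential in $md$ |
| Lu and Zhang (2026) | $K$ fixed unrelated arms | no | $\sqrt{m(u+K)T}$ | polynomial |
| **ScoutCLUB (Theorem 1)** | adversarial | no | $\sqrt{\kappa uT}+\mathrm{poly}(m,d)\sqrt T$ | polynomial |
| **Lower bound (Theorem 2)** | fixed | | $\sqrt{\kappa uT}$ | unrestricted |

The second to fourth rows also allow the arms to depend on the current user. Our model does not.

Section 2 reviews earlier work. Section 3 describes the model and the algorithm, and Section 4 states the results. Complete proofs are in the appendices.

## 2 Related Work

Work following Gentile et al. (2014) includes set-based algorithms (Li et al., 2019) and misspecified models (Wang et al., 2023). Like Li et al. (2025), these papers recover the clusters from diverse contexts. We keep the edge deletion of CLUB and the idea, from Li et al. (2025), of exploring explicitly for the sake of clustering. We never try to recover the partition.

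Gap-free bounds are known for a fixed set of unrelated arms (Lee et al., 2023), where Lu and Zhang (2026) obtained the optimal rate. These algorithms find a short list of good arms, which is not possible when the arms change in every round. Hu et al. (2021) allow changing arms, serve all users concurrently, and use only the rank of the preference vectors. The SquareCB row of Table 1 follows from Foster and Rakhlin (2020) and Foster et al. (2020), with exponential weights over all clusterings and discretized vectors as the regression oracle.

In offline mixed linear regression, Kong et al. (2020a) use about $\sqrt m$ samples per task. Kong et al. (2020b) reduce this to logarithmic size in quasi-polynomial time. Liu and Li (2022) introduced implicit computation with high-order moment tensors to cluster Gaussian mixtures in polynomial time, and Diakonikolas and Kane (2025) generalized it. See Do and Dao (2026) for recent offline progress. The iterated projection of pairwise differences in our edge test is due to Liu and Li. We add a normalization of each pair, so that the analysis needs only second moments. All these offline results assume independent samples.

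Learning from other users' recommendations goes back at least to Awerbuch and Kleinberg (2008). Our last step combines exponential weights over experts (Auer et al., 2002), design-based exploration (Bubeck et al., 2012), and the bonus of Bartlett et al. (2008). The transfer lemma uses a Lindeberg-type replacement and is related in spirit to adversarial laws of large numbers (Alon et al., 2021).

## 3 Adversarial Context Setting

### 3.1 Problem Setting

We write $\|x\|_V^2=x^\top Vx$, and $\|\cdot\|$ for the Euclidean and operator norms. For a distribution $p$ on vectors, let $\Sigma(p)=\mathbb E_{x\sim p}[xx^\top]$.

Each user $i\in[u]$ has a fixed unknown vector $\theta_i\in\mathbb R^d$ with $\|\theta_i\|\le L$, where $L\ge1$. In round $t$, the learner sees a set $\mathcal D_t$ of at most $K$ arms in the unit ball, and a user $i_t$. It selects $x_t\in\mathcal D_t$ and receives $r_t\in[-1,1]$ with conditional mean $\langle x_t,\theta_{i_t}\rangle$. After rescaling, this is the normalization of Li et al. (2025). The regret is
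$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal D_t}\langle x,\theta_{i_t}\rangle-\langle x_t,\theta_{i_t}\rangle\Big).$$

**Assumption 1 (Clusters).** The vectors $\theta_i$ take at most $m$ distinct values $\theta^1,\theta^2,\dots$. Cluster $j$ is the set of users with vector $\theta^j$.

**Assumption 2 (Uniform users).** Given the history and $\mathcal D_t$, the user $i_t$ is uniform on $[u]$.

**Remark 1.** The set $\mathcal D_t$ may depend on the preference vectors and on the entire history, including the learner's past random choices. This covers i.i.d. contexts, and smoothed contexts generated before the user is drawn. The learner knows $T$, $L$, $K$ and the upper bound $m$.

We replace each reward by a random sign with the same conditional mean, so from now on $r_t\in\{-1,1\}$. We write $n=T/u$.

### 3.2 Obstacles and Key Techniques

Measure distances in the norm of one user's design matrix. A user's own estimate then has error about $\sqrt d$, which limits the resolution of CLUB's edge test. Projecting on the span of the clusters still leaves error about $\sqrt m$. We need polylogarithmic resolution. A large population does not provide it directly, because every user is equally noisy and we do not know whose data to pool.

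**A shared design.** Moment tensors of logarithmic order give this resolution, but only for users who explore in the same way. We use a coarse form of CLUB to divide the users into *cells*, each a union of whole clusters. A small random set of users, the *scouts*, explores the plausible arms of each cell with a common distribution.

**Adaptive data.** The tensor test reuses data that have already influenced the adversary and the learner. We show that the empirical law of the users' statistics follows, up to a martingale, a product of convolution operators. Summation by parts removes the dependence of the error terms on future contexts.

**No gap.** Each scout predicts rewards from its remaining neighbors. A neighbor is deleted after accumulating polylogarithmic squared disagreement, and neighborhoods only shrink. The total prediction error is then bounded by a harmonic sum, however close the clusters are. All other users treat the scouts' recommendations as expert advice.

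### 3.3 Two Subroutines

Let $c_0$ be a large absolute constant. Define, in order,
$$\iota=\lceil\log_2 2T\rceil,\quad \Gamma=c_0(d\iota+L),\quad \Lambda=512m^2\Gamma^2d\iota,\quad B=m+2d\iota,\quad \delta=\frac1{mB\Lambda^4},\quad \lambda=\frac{\delta}{L^2},$$
$$\ell=\lceil\log_2(512m^2d)\rceil,\quad N=\Big\lceil\frac{2^{15}m^2d\ell\Lambda^2}{\delta^3}\Big\rceil^2,\quad J=2\Big\lceil4\ln\frac{6N\ell}{\delta}\Big\rceil+1,\quad S=\ell^2(J+2),$$
$$u_*=\Big\lceil\frac{c_0(NSd)^5\iota}{\lambda\delta^2}\Big\rceil,\qquad u_{\rm sc}=\Big\lceil\frac{2Nmu_*}{\delta^2}\Big\rceil,\qquad u_0=\Lambda u_{\rm sc}.$$
Thus $u_0\le\mathrm{poly}(m,d,L,\iota)$. With $\omega=\log_2(2mdL\iota)$, we have $\ell,J,\ln u_{\rm sc}=O(\omega)$ and $S=O(\omega^3)$.

A *profile* is a tuple $z=(z_1,\dots,z_S)$ of vectors in $\mathbb R^d$. Its indices are called *windows*. Each window holds a separate noisy measurement of one user.

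**EDGE.** The input consists of pairs of profiles $(z^e,z'^e)$ for $e=0,\dots,N$. Pair $0$ is tested, and the others are used for training. Put $y_{e,s}=(z^e_s-z'^e_s)/(8\ell)$ and $A_1=I_d$. For $k=1,\dots,\ell$, take $J+2$ disjoint $k$-tuples of unused windows and do the following.

1. For each $e$, let $\widehat Q_{k,e}$ be the median, over the first $J$ tuples $(s_1,\dots,s_k)$, of
$$\operatorname{tr}\Big[A_k\Big(\bigotimes_{r=1}^k(I+y_{e,s_r}y_{e,s_r}^\top)\Big)A_k^\top\Big].\tag{1}$$
2. Let $Y_e$ and $Y'_e$ be the products $y_{e,s_1}\otimes\dots\otimes y_{e,s_k}$ for the last two tuples. Form
$$M_k=\sum_{e=1}^N\widehat Q_{k,e}^{-1}(A_kY_e)(A_kY'_e)^\top.$$
3. Let the columns of $O_k$ be the top $m^2$ left singular vectors of $M_k$, or all of them if there are fewer. Set $A_{k+1}=(O_k^\top A_k)\otimes I_d$.

EDGE *accepts* if $\widehat Q_{\ell,0}\le16m^2d$.

Each $A_k$ has at most $m^2d$ rows, and they are orthonormal. Its $d^k$ columns are never stored. All required quantities are computed in polynomial time from
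$$A_{k+1}(Y\otimes y)=(O_k^\top A_kY)\otimes y,\qquad A_{k+1}(X\otimes X')A_{k+1}^\top=(O_k^\top A_kXA_k^\top O_k)\otimes X'.$$

**SPAN.** The input consists of profiles $z^0,\dots,z^N$. Put $c=z^0_1$ and $M=\frac1N\sum_{e=1}^N(z^e_1-c)(z^e_2-c)^\top$. Return the span of $c$ and the top $\min\{m,d\}$ left singular vectors of $M$.

### 3.4 ScoutCLUB

Assume for now that $u\ge u_0$ and $T\ge\kappa u$. Set
$$\beta=\frac{1-1/\Lambda}{Su},\qquad \eta=\frac1{32\sqrt{\kappa n}},\qquad \alpha=16\kappa\eta\le\frac12.$$

**Initialization.** Choose $u_{\rm sc}$ scouts uniformly without replacement. The other users are *ordinary*. All users start in one cell.

- Each cell keeps matrices $G$ and $V$, initially $I$ and $\lambda I$, and a subspace $H$.
- Each user keeps a vector $\tilde b_i$, initially zero. Its coarse estimate is $\tilde\theta_i=G^{-1}\tilde b_i$.
- Each scout $a$ keeps vectors $b_{a,1},\dots,b_{a,S}$, initially zero. Its profile is $(V^{-1/2}b_{a,s})_{s\le S}$. It also keeps a neighborhood $\mathcal N(a)$, initially all scouts, and a Vovk–Azoury–Warmuth forecaster (Fact 3).
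- Each ordinary user keeps a distribution $q_i$ over scouts, initially uniform.

Round $t$ has three steps.

**Step 1: Prepare.** In every cell, let $\tilde\theta$ be the coarse estimate of its first member. The *plausible arms* are
$$\mathcal P=\Big\{x\in\mathcal D_t:\ \langle x,\tilde\theta\rangle+4m\Gamma\|x\|_{G^{-1}}\ge\max_{x'\in\mathcal D_t}\big(\langle x',\tilde\theta\rangle-4m\Gamma\|x'\|_{G^{-1}}\big)\Big\}.$$
Let $x^\circ$ maximize $\|x\|_{G^{-1}}$ over $\mathcal P$, and let $\phi$ be the orthogonal projection on $H$. Let $p$ be the equal mixture of the designs that Fact 2 gives for $(x)_{x\in\mathcal P}$ and for $(\phi(x))_{x\in\mathcal P}$. The second family has rank at most $\min\{m+1,d,K\}\le2\kappa$. Hence, for all $x\in\mathcal P$,
$$\langle x,h\rangle^2\le4d\,\|h\|^2_{\Sigma(p)}\quad(h\in\mathbb R^d),\qquad\qquad\langle x,h\rangle^2\le8\kappa\,\|h\|^2_{\Sigma(p)}\quad(h\in H).\tag{2}$$

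Each scout $a$ obtains predictions $\hat y_a(x)$, $x\in\mathcal P$, from its forecaster. It finds $h_a\in H$ minimizing $\mathbb E_{x\sim p}(\langle x,h\rangle-\hat y_a(x))^2$. Its *advice* $x_{t,a}$ maximizes $\langle x,h_a\rangle$ over $\mathcal P$.

**Step 2: Serve** $i=i_t$, using the quantities of its cell. With probability $1/\Lambda$ the round is *coarse*: play $x^\circ$ and add $r_tx^\circ$ to $\tilde b_i$. Otherwise there are two cases.

- *If $i$ is a scout*, play $x_t\sim p$ and add $r_tx_t$ to $b_{i,s}$ for a uniformly random window $s$. Give $(x_t,r_t)$ to the forecaster of every $a$ with $i\in\mathcal N(a)$.
- *If $i$ is ordinary*, replace the advice of scouts outside its cell by $x^\circ$. Play $x_t\sim\tilde p=(1-\alpha)\sum_aq_i(a)\,\delta_{x_{t,a}}+\alpha p$, where $\delta_x$ is a point mass. With $\Phi=\mathbb E_{x\sim\tilde p}[\phi(x)\phi(x)^\top]$, define
$$g(x)=r_t\,\phi(x)^\top\Phi^\dagger\phi(x_t)+\eta\|\phi(x)\|^2_{\Phi^\dagger}.$$
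Multiply each $q_i(a)$ by $e^{\eta g(x_{t,a})}$ and normalize.

**Step 3: Update every cell**, whether or not it contains $i_t$. Add $x^\circ x^{\circ\top}/(\Lambda u)$ to $G$ and $\beta\Sigma(p)$ to $V$. Join two members of the cell when $\|\tilde\theta_i-\tilde\theta_{i'}\|_G\le2\Gamma$, and replace the cell by the connected components of this graph. The components inherit $G$ and $V$.

A cell has a *checkpoint* at time $0$, when it is created by a split, and whenever $\det V$ has at least doubled since its last checkpoint. At a checkpoint:

- Set $H=V^{-1/2}E$, where $E$ is the output of SPAN. If the cell has no scouts, set $H=\{0\}$.
- For each scout $a$ of the cell, remove from $\mathcal N(a)$ all scouts outside the cell. Also remove each $i\ne a$ for which EDGE rejects the pair of profiles of $a$ and $i$. Then restart the forecaster of $a$.

In each call, all input profiles other than the tested pair are drawn afresh, uniformly with replacement, from the scouts of the cell. Fresh standard Gaussian noise is added to every coordinate of every input.

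## 4 Theoretical Analysis

We count arithmetic operations, with singular value decomposition and Gaussian sampling as primitives.

**Theorem 1 (Regret of ScoutCLUB).** *Under Assumptions 1 and 2, if $u\ge u_0$ and $T\ge\kappa u$, then ScoutCLUB uses $\mathrm{poly}(u,d,K)$ operations per round and satisfies*
$$\mathbb E[R(T)]=O\Big(\sqrt{\min\{m,d,K\}\,uT}\ \log^{7/2}(2mdL\iota)\Big).$$
*For arbitrary $u$ and $T$, the same bound plus $\mathrm{poly}(m,d,L,\iota)\sqrt T$ is attained in polynomial time.*

**Remark 2.** With a constant number of arms, the average user has regret $\sqrt n$ times a power of $\log(mdL\log T)$. Neither the dimension nor the number of clusters enters polynomially. The bound is therefore nontrivial when each user appears only polylogarithmically often, far too rarely to be estimated alone.

**Theorem 2 (Lower bound).** *Let $\kappa\ge2$ and $T\ge\kappa u$. There are a fixed arm set and $\kappa$ preference vectors such that every learner, even one that knows these vectors, has $\mathbb E[R(T)]\ge\sqrt{\kappa uT}/32$ for some assignment of the vectors to the users.*

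**Remark 3.** For $u\ge u_0$, $\kappa\ge2$ and $T\ge\kappa u$, the minimax regret is thus $\widetilde\Theta(\sqrt{\kappa uT})$. A gap does not change this. For $d\ge4$, place the instance of Theorem 2 in $k=\min\{m,K,\lfloor d/2\rfloor\}$ coordinates, and add $e_{k+j}/2$ to the $j$-th vector. The gap becomes constant and the rewards are unchanged. The bounds of Li et al. (2025) are smaller than ours for fixed $\gamma,\lambda_x>0$ and $T\to\infty$, but no bound of that form can hold under adversarial contexts.

## 5 Conclusion

For polynomially large populations, we determined the minimax regret of online clustering of bandits under adaptive adversarial contexts, and attained it in polynomial time for any number of clusters. Neither a gap nor context diversity is needed. It remains open how small the population can be, and what is efficiently achievable when the adversary sees the current user.

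## Appendix A. Theoretical Analysis of the Subroutines

We first analyze EDGE and SPAN on independent data. Call their input *ideal* if it is generated as follows.

- Each profile has a label $j\in[m]$. The labels of the tested pair are fixed, and the others are i.i.d. with probabilities $w_j$.
- Given the labels, all windows of all profiles are independent.
- A window with label $j$ has mean $v^j$ and covariance at most $2I$.

In EDGE, given the labels, $y_{e,s}$ has a mean $\Delta_e$ that takes at most $m^2$ values. Its covariance is at most $\epsilon^2I$, where $\epsilon=1/(4\ell)$. Define
$$Q_k(\Delta)=\operatorname{tr}\big[A_k(I+\Delta\Delta^\top)^{\otimes k}A_k^\top\big].$$
Kronecker products are monotone on positive semidefinite matrices, so
$$\|A_k\Delta^{\otimes k}\|^2\le Q_k(\Delta)\le m^2d\,(1+\|\Delta\|^2)^k.\tag{3}$$

**Lemma 1.** *On ideal input, with probability at least $1-\delta/3$, we have $Q_k(\Delta_e)/16\le\widehat Q_{k,e}\le16Q_k(\Delta_e)$ for all $k$ and $e$.*

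*Proof.* Condition on the labels and on the windows of earlier levels, which fixes $A_k$. Consider one pair and one tuple, with vectors $y_1,\dots,y_k$ of mean $\Delta$. Let $X_r$ be the expression (1) with $y_{r+1},\dots,y_k$ replaced by $\Delta$. Then $X_0=Q_k(\Delta)$, and $X_k$ is the observed value.

Given $y_1,\dots,y_{r-1}$, the trace is a positive linear functional of its $r$-th factor. So there is a matrix $D\succeq0$, with $\operatorname{tr}D\ge\operatorname{tr}A_kA_k^\top>0$, such that
$$X_r=\operatorname{tr}D+\|y_r\|_D^2,\qquad X_{r-1}=\operatorname{tr}D+\|\Delta\|_D^2.$$
Since $\mathbb E\|y_r-\Delta\|_D^2\le\epsilon^2\operatorname{tr}D$, the conditional mean of $X_r/X_{r-1}$ is at most $1+\epsilon^2$. By the triangle inequality,
$$\sqrt{X_{r-1}}\le\sqrt{X_r}+\|y_r-\Delta\|_D\le\sqrt{X_r}\Big(1+\frac{\|y_r-\Delta\|_D}{\sqrt{\operatorname{tr}D}}\Big).$$
So the conditional mean of $X_{r-1}/X_r$ is at most $(1+\epsilon)^2$.

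Iterating shows that $\mathbb E[X_k/X_0]$ and $\mathbb E[X_0/X_k]$ are both at most $e^{1/2}<2$. By Markov's inequality, $X_k/X_0$ lies outside $[1/16,16]$ with probability at most $1/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-J/8}$. A union bound over the $(N+1)\ell$ medians finishes the proof. ∎

**Lemma 2.** *Let $r_0=8\ell^{3/2}$, and let the tested pair of an ideal input have labels $j,j'$.*

*(a) If $j=j'$, then EDGE rejects with probability at most $\delta$.*

*(b) If $\|v^j-v^{j'}\|\ge r_0$ and $w_j,w_{j'}\ge\delta$, then EDGE accepts with probability at most $\delta$.*

*Proof.* Part (a) follows from Lemma 1 and $Q_\ell(0)\le m^2d$.

For (b), let $\Delta=\Delta_0$, so that $\|\Delta\|^2\ge\ell$, and put $\bar\Delta=\Delta/\|\Delta\|$. The squared length lost at level $k$ is
$$\chi_k=\|(I-O_kO_k^\top)A_k\bar\Delta^{\otimes k}\|^2.$$
By Pythagoras, $\|A_\ell\bar\Delta^{\otimes\ell}\|^2=1-\sum_{k<\ell}\chi_k$. On the event of Lemma 1, acceptance and (3) give
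$$\|A_\ell\bar\Delta^{\otimes\ell}\|^2\le256m^2d/\ell^\ell\le1/2.$$
It therefore suffices to show that $\sum_{k<\ell}\chi_k\ge1/2$ is unlikely.

Condition on the labels, the earlier levels, and the first $J$ tuples of level $k$. The summands of $M_k$ are then independent, and its mean is
$$\bar M_k=\sum_{e=1}^N\widehat Q_{k,e}^{-1}(A_k\Delta_e^{\otimes k})(A_k\Delta_e^{\otimes k})^\top.$$
This matrix has rank at most $m^2$. Independence of the windows gives $\mathbb E\|A_kY_e\|^2\le Q_k(\Delta_e)$, and the same bound for $Y'_e$. If the medians of level $k$ satisfy the bounds of Lemma 1, each summand therefore has mean squared Frobenius norm at most $256$. Hence $\mathbb E\|M_k-\bar M_k\|\le16\sqrt N$.

By Chebyshev's inequality, at least $\delta^2N/2$ training pairs have labels $(j,j')$, except with probability $4/(\delta^2N)\le\delta/3$. Since $\|\Delta\|^2\ge k$, (3) gives $Q_k(\Delta)\le3m^2d\|\Delta\|^{2k}$. On these events,
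$$\bar M_k\succeq\frac{\delta^2N}{96m^2d}(A_k\bar\Delta^{\otimes k})(A_k\bar\Delta^{\otimes k})^\top.$$
Fact 4 now yields $\chi_k\le192m^2d\,\|M_k-\bar M_k\|/(\delta^2N)$. So the expectation of $\sum_k\chi_k$, restricted to these events, is at most
$$\frac{3072\,m^2d\ell}{\delta^2\sqrt N}\le\frac\delta{10}.$$
By Markov's inequality, the probability of acceptance is at most $\delta/3+\delta/3+\delta/5<\delta$. ∎

**Lemma 3.** *Suppose the input is ideal and the means $v^j$ are within distance $\Lambda$ of one another. If $w_j\ge\delta$, then the output $E$ of SPAN satisfies $\operatorname{dist}(v^j,E)\le\sqrt\delta$ with probability at least $1-\delta$.*

*Proof.* Given $c$, the matrix $M$ is an average of $N$ independent matrices with mean $\bar M=\sum_{j'}w_{j'}(v^{j'}-c)(v^{j'}-c)^\top$. This mean has rank at most $m$. Each term has mean squared Frobenius norm at most $(\max_{j'}\|v^{j'}-c\|^2+2d)^2$. Also, $\mathbb E\max_{j'}\|v^{j'}-c\|^2\le2\Lambda^2+4d$. Hence $\mathbb E\|M-\bar M\|\le8\Lambda^2/\sqrt N$.

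By Fact 4, $\mathbb E\operatorname{dist}(v^j,E)^2\le16\Lambda^2/(\delta\sqrt N)\le\delta^2$. Apply Markov's inequality. ∎

## Appendix B. Theoretical Analysis of ScoutCLUB

We condition on the set of scouts until the final proof. "Time $t$" means the end of round $t$. For a given user, $G_t$ and $V_t$ are the matrices of its cell at time $t$. The symbols $\mathcal P_t$, $x_t^\circ$, $p_t$ and $\Sigma_t=\Sigma(p_t)$ refer to its cell in round $t$, and $\operatorname{gap}_t(x)$ is its regret for arm $x$. We write $\mathbb E_{t-1}$ for expectation given the history and $\mathcal D_t$.

### B.1 The Cells

**Lemma 4.** *If $T\ge u$, then with probability at least $1-1/T$, at all times $t$,*
$$\|\tilde\theta_{i}-\theta_i\|_{G_t}\le\Gamma\quad\text{for all users }i.\tag{4}$$
*Suppose (4) holds at times $0,\dots,t-1$. Then:*

*(a) In rounds $1,\dots,t$, every cell is a union of clusters, and its plausible set contains the optimal arms of all its members.*

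*(b) Every user satisfies $\frac1u\sum_{\tau\le t}\max_{x\in\mathcal P_\tau}\operatorname{gap}_\tau(x)\le\Lambda\sqrt n$.*

*(c) Users $i,i'$ who share a cell in round $t$ satisfy $\|\theta_i-\theta_{i'}\|_{V_t}\le\Lambda$.*

*Proof.* Fix $i$. The process $Z_t=\tilde b_i-(G_t-I)\theta_i$ is a martingale with increments of norm at most $2$. For fixed $h$, the predictable variance of $\langle h,Z_t\rangle$ is at most $\|h\|_{G_t}^2$.

Apply Fact 1, with variance bound $4$, to every user and every point of a $1/(2T)$-net of the unit ball. With probability at least $1-1/T$, each net point with $\|h\|_{G_t}\le2$ has $|\langle h,Z_t\rangle|=O(d\iota)$. Any $h$ with $\|h\|_{G_t}\le1$ is within $1/(2T)$ of such a point, and $\|Z_t\|\le2T$. So $\|Z_t\|_{G_t^{-1}}=O(d\iota)$. Since $\tilde\theta_i-\theta_i=G_t^{-1}(Z_t-\theta_i)$, (4) follows.

(a) By (4) and induction, members of one cluster are always adjacent in Step 3. Adjacent users have true vectors within $4\Gamma$ of each other in the $G$-norm. A cell is connected and contains at most $m$ clusters, so its true vectors have diameter at most $4(m-1)\Gamma$. They are therefore all within $4m\Gamma$ of $\tilde\theta$. The confidence intervals that define $\mathcal P$ are thus valid for every member.

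(b) Put $\upsilon_\tau=4m\Gamma\|x_\tau^\circ\|_{G_{\tau-1}^{-1}}$. Every plausible arm has gap at most $4\upsilon_\tau$. Using $y\le2\ln(1+y)$ on $[0,1]$,
$$\sum_{\tau\le t}\frac{\|x^\circ_\tau\|^2_{G_{\tau-1}^{-1}}}{\Lambda u}\le2\ln\det G_t\le2d\iota.$$
Hence $\frac1u\sum_{\tau\le t}\upsilon_\tau^2\le\Lambda^2/16$, and (b) follows from Cauchy–Schwarz.

(c) For $\tau\le t$ and $x\in\mathcal P_\tau$, we have $|\langle x,\theta_i-\theta_{i'}\rangle|\le\upsilon_\tau$. So $\|\theta_i-\theta_{i'}\|^2_{V_t}\le4\lambda L^2+\Lambda^2/16\le\Lambda^2$. ∎

### B.2 The Transfer Lemma

Let $u_j$ be the number of scouts in cluster $j$. While (4) holds, these scouts share the design $p_\tau$. For each such scout $a$ and each window $s$, round $\tau$ adds a term to $b_{a,s}$ with conditional probability $\beta$. Because the rewards are signs, the law $\nu_\tau$ of this term is the same for all of them. It has mean $\Sigma_\tau\theta^j$ and second moment $\Sigma_\tau$.

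We compare two laws on profiles at time $t$.

- The *empirical law* $\mu_{t,j}$ is the law of the profile of a uniformly random scout of cluster $j$.
- The *reference law* $\bar\mu_{t,j}$ treats the realized $\nu_1,\dots,\nu_t$ and $V_t$ as constants. It is the law of $(V_t^{-1/2}\sum_{\tau\le t}Z_{\tau,s})_{s\le S}$, where the $Z_{\tau,s}$ are independent. Each $Z_{\tau,s}$ is drawn from $\nu_\tau$ with probability $\beta$ and is zero otherwise.

Under $\bar\mu_{t,j}$, the windows are independent and have covariance at most $I$. Their mean is $v_t^j=V_t^{-1/2}(V_t-\lambda I)\theta^j$. For clusters in the same cell,
$$\|v_t^j-V_t^{1/2}\theta^j\|\le\sqrt\lambda L=\sqrt\delta,\qquad\|v_t^j-v_t^{j'}\|\le\|\theta^j-\theta^{j'}\|_{V_t}.\tag{5}$$

Fix a $\sqrt\delta$-net of the ball of radius $T$ in $\mathbb R^d$, which contains every $v_t^j$. Let $\mathcal F$ consist of the indicator that EDGE accepts and, for each net point $v$, the indicator that the output of SPAN is farther than $2\sqrt\delta$ from $v$. Each $F\in\mathcal F$ is a function of at most $2N+2$ profiles, and $\ln|\mathcal F|=O(d\iota)$. Let $\widetilde F(z)=\mathbb EF(z+g)$, where $g$ is standard Gaussian.

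**Lemma 5 (Transfer).** *With probability at least $1-1/T$, the following holds at every time $t$ up to which (4) has held. For all $F\in\mathcal F$ and all sequences $j_1,j_2,\dots$ of clusters having at least $u_*$ scouts each,*
$$\Big|\int\widetilde F\,d\bigotimes_k\mu_{t,j_k}-\int\widetilde F\,d\bigotimes_k\bar\mu_{t,j_k}\Big|\le\delta.\tag{6}$$

*Proof.* Stop all processes when (4) first fails. Since $T\ge u_0$, each of $m,d,N,S,1/\lambda$ is at most $T$.

For a unit vector $e$, Gaussian integration by parts gives $|\partial_e^r\widetilde F|\le\sqrt{r!}$. The operator norm of a symmetric tensor is attained on the diagonal. So the first three derivative tensors of $\widetilde F$ have operator norm at most $3$.

Let $y^{[k]}$ be the input with profile $y$ in position $k$ and zeros elsewhere. Let $\mathcal H$ consist of the functions
$$y\mapsto\widetilde F(w+y^{[k]})\quad\text{and}\quad y\mapsto\partial_e^2\widetilde F(w+y^{[k]}),$$
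over all $F\in\mathcal F$, positions $k$, unit vectors $e$, and shifts with $\|w\|\le T^3$. All of them are $3$-Lipschitz.

*Step 1: a uniform martingale bound.* Fix a cluster with $u_j\ge u_*$ and a symmetric matrix $R$ with $\|R\|\le\lambda^{-1/2}$. Let $\rho_\tau$ be the empirical measure, over the scouts $a$ of the cluster, of the centered statistics at time $\tau$,
$$\Big(R\Big(b_{a,s}-\beta\sum_{\tau'\le\tau}\Sigma_{\tau'}\theta^j\Big)\Big)_{s\le S}.$$
Define the finitely supported signed measures and the numbers
$$\xi_\tau=\rho_\tau-\mathbb E_{\tau-1}\rho_\tau,\qquad\Xi_\tau=\sum_{\tau'\le\tau}\xi_{\tau'},\qquad c_\tau=\beta\operatorname{tr}(R\Sigma_\tau R).$$

In round $\tau$, all atoms move by the same predictable vector. In addition, at most one atom jumps, by a distance $\|Rx_\tau\|$. A jump occurs with probability $u_jS\beta$. So for $h\in\mathcal H$,
$$|\xi_\tau(h)|\le\frac6{u_j\sqrt\lambda},\qquad\mathbb E_{\tau-1}\,\xi_\tau(h)^2\le\frac{9Sc_\tau}{u_j}.$$

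The parameters $(R,w,e)$ range over a set of dimension $O(NSd^2)$ and diameter $T^{O(1)}$. Both $\Xi_\tau(h)$ and $\sum_{\tau'\le\tau}c_{\tau'}$ are $T^{O(1)}$-Lipschitz in them. Take a net fine enough to approximate both quantities within $1/T$. Its logarithmic size is $O(\mathsf h)$, where $\mathsf h=NSd^2\iota$.

Apply Fact 1, with variance bound $18Sd/u_*$, to all net points and all $F$, $k$ and $j$. With probability at least $1-1/T$,
$$|\Xi_\tau(h)|\le\Xi^*:=O\Big(\sqrt{\frac{Sd\,\mathsf h}{u_*}}+\frac{\mathsf h}{u_*\sqrt\lambda}+\frac1T\Big)\tag{7}$$
simultaneously for all such $j$, all $h\in\mathcal H$, and all $R,\tau$ with $\sum_{\tau'\le\tau}c_{\tau'}\le d$.

*Step 2: replacing one input.* From here on, we argue on a fixed outcome satisfying (7). Take $R=V_t^{-1/2}$, so that $\sum_{\tau\le t}c_\tau\le d$. Fix all inputs except the $k$-th at points in the supports of empirical or reference laws. Let $f(y)$ be the value of $\widetilde F$ when the $k$-th input is $y+(v_t^j,\dots,v_t^j)$.

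Using the independent variables of the reference law, put
$$W_\tau=\big(R(Z_{\tau,s}-\mathbb EZ_{\tau,s})\big)_{s\le S},\qquad f_\tau(y)=\mathbb Ef(y+W_{\tau+1}+\dots+W_t).$$
Then $\mathbb EW_\tau=0$ and $\mathbb E\|W_\tau\|^2\le Sc_\tau$. Integrating the $k$-th input against $\mu_{t,j}$ gives $\rho_t(f_t)$. Integrating it against $\bar\mu_{t,j}$ gives $\rho_0(f_0)$. We must bound the difference.

For any function $h$ with $\|\nabla^2h\|\le3$ and any vectors $y,a_1,\dots,a_S$,
$$\Big|h\Big(y+\sum_sa_s\Big)-\Big[h(y)+\sum_s\big(h(y+a_s)-h(y)\big)\Big]\Big|\le3\sum_{s<s'}\|a_s\|\|a_{s'}\|.$$
Take $h=f_\tau$. Let $y$ be an atom of $\rho_{\tau-1}$ after the predictable shift, and let $a_s$ be $RZ_{\tau,s}$ placed in window $s$. Average over the atoms and the $Z_{\tau,s}$. The first term becomes $\rho_{\tau-1}(f_{\tau-1})$. The bracket becomes the integral of $f_\tau$ against the measure $\mathbb E_{\tau-1}\rho_\tau$.

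Since $(\mathbb E\|a_s\|)^2\le\beta c_\tau$, these two quantities differ by at most $\frac32S^2\beta c_\tau$. Summing over $\tau$ and using $S\beta\le1/u$,
$$\Big|\rho_t(f_t)-\rho_0(f_0)-\sum_{\tau\le t}\xi_\tau(f_\tau)\Big|\le\frac{2Sd}u.$$

The remaining sum is not a martingale, because $f_\tau$ depends on later contexts. Summation by parts gives
$$\sum_{\tau\le t}\xi_\tau(f_\tau)=\Xi_t(f)+\sum_{\tau\le t}\Xi_{\tau-1}(f_{\tau-1}-f_\tau).$$
By Taylor's formula and $\mathbb EW_\tau=0$,
$$(f_{\tau-1}-f_\tau)(y)=\mathbb E\int_0^1(1-r)\,\nabla^2f\Big(y+rW_\tau+\sum_{\tau<\tau'\le t}W_{\tau'}\Big)[W_\tau,W_\tau]\,dr.$$
All shifts that occur here have norm at most $3T\sqrt{(2N+2)S/\lambda}\le T^3$. So $f\in\mathcal H$, and $f_{\tau-1}-f_\tau$ is a nonnegative mixture of members of $\mathcal H$ with total mass at most $Sc_\tau/2$. By (7) and the choice of $u_*$,
$$|\rho_t(f_t)-\rho_0(f_0)|\le(1+Sd)\,\Xi^*+\frac{2Sd}u\le\frac\delta{2N+2}.$$

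*Step 3.* The last bound is uniform in the other inputs. Replacing the empirical laws by the reference laws one at a time proves (6). ∎

Call time $t$ *sound* if (4) and (6) hold at all times up to $t$. This is determined before the random draws of any checkpoint at time $t$. All times are sound with probability at least $1-2/T$.

Say that EDGE *errs* on scouts from clusters $j,j'$ if it rejects although $j=j'$, or accepts although $\|v_t^j-v_t^{j'}\|\ge r_0$. Say that SPAN *succeeds for $j$* if $H$ contains a vector $\theta^\circ$ with $\|\theta^\circ-\theta^j\|_{V_t}\le4\sqrt\delta$.

**Lemma 6.** *Consider a checkpoint at a sound time, and condition on the past. Let $j,j'$ be clusters of the cell with $u_j,u_{j'}\ge\delta u_{\rm sc}$. The expected number of pairs of scouts from $j\times j'$ on which EDGE errs is at most $3\delta u_ju_{j'}$. SPAN succeeds for $j$ with probability at least $1-3\delta$.*

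*Proof.* Choose the tested pair uniformly from $j\times j'$. Including identical scouts can only increase the error count. Draw each other input by first drawing its cluster.

The probability that some drawn cluster has fewer than $u_*$ scouts is at most $2Nmu_*/(\delta u_{\rm sc})\le\delta$. Otherwise, (6) lets us replace all empirical laws by reference laws, at a further cost of $\delta$. With the Gaussian noise added, the resulting input is ideal and has $w_j,w_{j'}\ge\delta$. Lemma 2 gives the first claim.

For the second claim, the means have diameter at most $\Lambda$, by (5) and Lemma 4(c). Use the member of $\mathcal F$ that belongs to the net point nearest $v_t^j$. Lemma 3 then gives $\operatorname{dist}(v_t^j,E)\le3\sqrt\delta$ with probability at least $1-3\delta$. Now apply (5). ∎

### B.3 The Scouts' Advice

While times are sound, each cluster sees at most $B$ checkpoints. Indeed, there is one at time $0$, there are at most $m-1$ splits, and $\det V$ doubles at most $d\log_2(1+T/\lambda)\le2d\iota$ times.

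Let $b$ be the time of the last checkpoint before round $t$. Then $V_{t-1}\succeq V_b$ and $\det V_{t-1}<2\det V_b$, so $V_{t-1}\preceq2V_b$. Also $\beta\Sigma_t\preceq\lambda I$. Hence
$$V_t\preceq4V_b.\tag{8}$$

Put $\pi=1/(m\Lambda)$, and call cluster $j$ *heavy* if $u_j\ge\pi u_{\rm sc}$. Fix a heavy cluster $j$. Let $\sigma\le T$ be the last round such that all earlier times are sound and all earlier SPAN calls of its cell succeed for $j$. The event $\{t\le\sigma\}$ is predictable.

For $t\le\sigma$, let $\theta_t^\circ\in H$ be the vector provided by the last successful call, and set
$$\zeta_t=\max_{x\in\mathcal P_t}|\langle x,\theta^j-\theta_t^\circ\rangle|.$$
By (2) and (8), the rounds between two checkpoints contribute at most $4d\cdot4\cdot16\delta$ to $\beta\sum_t\zeta_t^2$. Since $256dB\delta\le1$ and $1/u\le2S\beta$,
$$\frac1u\sum_{t\le\sigma}\zeta_t^2\le2S.\tag{9}$$

**Lemma 7.** *On average over the scouts $a$ of a heavy cluster $j$,*
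$$\mathbb E\Big[\frac1u\sum_{t\le\sigma}\operatorname{gap}_t(x_{t,a})\Big]=O(\omega^{7/2}\sqrt{\kappa n}).$$

*Proof.* Let $e_a$ count the scouts $i$ for which EDGE errs on $(a,i)$ at some sound checkpoint. Clusters with fewer than $\delta u_{\rm sc}$ scouts contribute at most $m\delta u_{\rm sc}$ to this count. By Lemma 6, the average of $\mathbb Ee_a$ is at most $(3B+m)\delta u_{\rm sc}\le4B\delta u_{\rm sc}$.

Call $a$ *good* if $e_a\le\pi u_{\rm sc}/(2\Lambda^2)$. By Markov's inequality, the expected fraction of scouts of cluster $j$ that are not good is at most $8/\Lambda$. Advice is always plausible, so by Lemma 4(b) these scouts contribute at most $8\sqrt n$.

Let $\mathcal N_t$ be the neighborhood of $a$ in round $t$, and let $\bar\theta_t$ be the average of $\theta_i$ over $\mathcal N_t$. If $a$ is good, then $|\mathcal N_t|\ge\pi u_{\rm sc}/2$ for $t\le\sigma$, because a scout of cluster $j$ is removed only through an error.

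*Bias.* Suppose $a$ is good. For $i\in\mathcal N_1$, let $t(i)\le\sigma$ be the last round with $i\in\mathcal N_t$. By convexity, and because the neighborhoods shrink,
$$\beta\sum_{t\le\sigma}\|\bar\theta_t-\theta^j\|^2_{\Sigma_t}\le\sum_{t\le\sigma}\sum_{i\in\mathcal N_t}\frac{\beta\|\theta_i-\theta^j\|^2_{\Sigma_t}}{|\mathcal N_t|}\le\sum_i\frac{\|\theta_i-\theta^j\|^2_{V_{t(i)}}}{|\mathcal N_{t(i)}|}.$$
By Lemma 4(c), the scouts counted in $e_a$ contribute at most $1$ in total.

Every other $i\ne a$ was accepted without error at the last checkpoint before round $t(i)$. By (5) and (8), its numerator is at most $4(r_0+2\sqrt\delta)^2\le16r_0^2$. List the scouts in decreasing order of $t(i)$. The $k$-th one has $|\mathcal N_{t(i)}|\ge k$. Therefore
$$\frac1u\sum_{t\le\sigma}\|\bar\theta_t-\theta^j\|^2_{\Sigma_t}\le2S\big(1+16r_0^2(1+\ln u_{\rm sc})\big)=O(\omega^7).\tag{10}$$

*Estimation.* Put $\varepsilon_t^2=\mathbb E_{x\sim p_t}(\hat y_a(x)-\langle x,\bar\theta_t\rangle)^2$. In round $t$, the forecaster of $a$ receives a sample with probability at least $|\mathcal N_t|/(2u)$. Given that it does, the arm has law $p_t$, and the reward has conditional mean $\langle x_t,\bar\theta_t\rangle$. Its expected excess square loss relative to $\bar\theta_t$ is therefore $\varepsilon_t^2$.

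The vector $\bar\theta_t$ is constant between checkpoints. Applying Fact 3 to each of these intervals gives
$$\mathbb E\sum_{t\le\sigma}\frac{|\mathcal N_t|}{2u}\varepsilon_t^2\le B(L^2+d\iota).$$
Hence
$$\mathbb E\Big[\mathbf 1\{a\text{ good}\}\,\frac1u\sum_{t\le\sigma}\varepsilon_t^2\Big]\le\frac{4B(L^2+d\iota)}{\pi u_{\rm sc}}\le1.\tag{11}$$

*From prediction to regret.* The function $\langle\cdot,h_a\rangle$ is the orthogonal projection of $\hat y_a$, in $L^2(p_t)$, on a subspace that contains $\langle\cdot,\theta_t^\circ\rangle$. So
$$\|h_a-\theta_t^\circ\|_{\Sigma_t}\le D_t:=\varepsilon_t+\|\bar\theta_t-\theta^j\|_{\Sigma_t}+\zeta_t.$$
By (2), every $x\in\mathcal P_t$ satisfies $|\langle x,h_a-\theta^j\rangle|\le\sqrt{8\kappa}D_t+\zeta_t\le4\sqrt\kappa D_t$. The optimal arm is plausible, so $\operatorname{gap}_t(x_{t,a})\le8\sqrt\kappa D_t$. The lemma follows from Cauchy–Schwarz, Jensen's inequality and (9)–(11). ∎

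### B.4 Ordinary Users and the Proof of Theorem 1

**Lemma 8.** *Let $i$ be an ordinary user and $a$ a scout in the same heavy cluster. The expected regret of $i$ on its non-coarse rounds $t\le\sigma$ is at most*
$$\mathbb E\Big[\frac1u\sum_{t\le\sigma}\operatorname{gap}_t(x_{t,a})\Big]+O(\omega^3\sqrt{\kappa n}).$$

*Proof.* Consider one such round, and put $\psi(x)=\|\phi(x)\|_{\Phi^\dagger}$. By (2), each plausible $x$ has $\phi(x)$ in the range of $\Phi$, and $\psi(x)^2\le8\kappa/\alpha=1/(2\eta)$. In particular, $|\eta g(x)|\le1$. Moreover,
$$\sum_{a'}q_i(a')\,\psi(x_{t,a'})^2\le\frac{\operatorname{rank}\Phi}{1-\alpha}\le4\kappa.$$

The mean reward of a plausible arm $x'$ is within $\zeta_t$ of $\langle\phi(x'),\theta_t^\circ\rangle$. Also $\mathbb E(\phi(x)^\top\Phi^\dagger\phi(x_t))^2=\psi(x)^2$. By Cauchy–Schwarz, the mean of the first term of $g(x)$ differs from $\langle x,\theta_t^\circ\rangle$ by at most $\psi(x)\zeta_t\le\eta\psi(x)^2+\zeta_t^2/(4\eta)$. Thus
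$$-\frac{\zeta_t^2}{4\eta}\le\mathbb Eg(x)-\langle x,\theta_t^\circ\rangle\le2\eta\psi(x)^2+\frac{\zeta_t^2}{4\eta},\qquad\mathbb Eg(x)^2\le3\psi(x)^2.$$

Apply Fact 5 to the user's non-coarse rounds up to $\sigma$, and take expectations. Measured with $\theta_t^\circ$, the mixture $q_i$ falls short of the advice of $a$ by at most $\ln(u_{\rm sc})/\eta$ in total, plus $20\kappa\eta+\zeta_t^2/(2\eta)$ per round. Passing to $\theta^j$ adds $2\zeta_t\le\eta+\zeta_t^2/\eta$ per round. Mixing with $p_t$ adds $2\alpha=32\kappa\eta$ per round.

Each round belongs to $i$ with conditional probability $1/u$. By (9), the total excess is at most
$$\frac{\ln u_{\rm sc}+3S}\eta+53\kappa\eta n=O(\omega^3\sqrt{\kappa n}).\qquad∎$$

**Proof of Theorem 1.** Rounds that follow an unsound time contribute at most $2T\cdot2/T=4$. In the other rounds, every played arm is plausible, so Lemma 4(b) applies. We divide these rounds into four groups.

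1. *Coarse rounds.* They occur with probability $1/\Lambda$, and contribute at most $u\sqrt n$.
2. *Scouts.* They contribute at most $u_{\rm sc}\Lambda\sqrt n\le u\sqrt n$.
3. *Ordinary users in clusters that are not heavy.* Take the scouts together with one random ordinary user. At most $m(\pi u_{\rm sc}+1)$ of these users have fewer than $\pi u_{\rm sc}$ others of their cluster among them. By exchangeability, the ordinary user is one of those with probability at most $2m\pi=2/\Lambda$. So this group contributes at most $2u\sqrt n$.
4. *Ordinary users in heavy clusters.* Average Lemma 8 over $a$ and apply Lemma 7. Each such user has expected regret $O(\omega^{7/2}\sqrt{\kappa n})$ up to round $\sigma$. By Lemma 6, SPAN fails for its cluster at a sound checkpoint with probability at most $3B\delta\le1/\Lambda$. So later rounds add at most $\sqrt n$.

Since $u\sqrt n=\sqrt{uT}$, the sum is $O(\omega^{7/2}\sqrt{\kappa uT})$.

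Each round makes at most $u^2$ calls to EDGE and $u$ calls to SPAN. All stored matrices have polynomial size, and $m,N,S\le u$. The running time per round is therefore $\mathrm{poly}(u,d,K)$.

It remains to treat the other parameter ranges. If $T<\kappa u$, any policy has regret at most $2T\le2\sqrt{\kappa uT}$. If $T\ge\kappa u$ and $u<u_0$, keep only the cells and the coarse rounds, and always play $x^\circ$. By Lemma 4, the regret is at most $\Lambda\sqrt{u_0T}+2$. ∎

## Appendix C. Proof of Theorem 2

We apply the argument of Auer et al. (2002) to each user. The arms are $e_1,\dots,e_\kappa$, and the rewards are signs. Put $\theta^j=\varepsilon e_j$, where $\varepsilon=\frac18\sqrt{\kappa/n}$. Assign the users to clusters independently and uniformly.

Fix a user. Condition on the arrival sequence and on the clusters of all other users. Suppose this user appears $n'$ times and is served arm $j$ in $N_j$ of these rounds. Let $\mathbb E_j$ refer to the user having vector $\theta^j$, and $\mathbb E_0$ to it having vector $0$.

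Each play of arm $j$ contributes $-\frac12\ln(1-\varepsilon^2)\le\varepsilon^2$ to the KL divergence between the two laws. By Pinsker's inequality,
$$\mathbb E_jN_j\le\mathbb E_0N_j+n'\varepsilon\sqrt{\mathbb E_0N_j/2}.$$
Averaging over $j$ shows that the user's regret is at least
$$\varepsilon n'\Big(1-\frac1\kappa-\varepsilon\sqrt{\frac{n'}{2\kappa}}\Big).$$
We have $\mathbb En'=n$ and $\mathbb En'^2\le2n^2$, so $\mathbb En'^{3/2}\le2n^{3/2}$. The expected regret of the user is thus at least $\varepsilon n(\frac12-\frac{\sqrt2}8)\ge\sqrt{\kappa n}/32$. Sum over the users, and choose an assignment whose regret is at least the average. ∎

## Appendix D. Technical Inequalities

**Fact 1 (Freedman, 1975).** Let $X_t$ be a martingale with $X_0=0$, increments bounded by $b$ in absolute value, and predictable variance $\langle X\rangle_t$. Then
$$\Pr\big[\exists t:\ |X_t|\ge x,\ \langle X\rangle_t\le v\big]\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

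**Fact 2 (Kiefer and Wolfowitz, 1960; Khachiyan, 1996).** Given a finite family of vectors of rank $k$, one can compute in polynomial time a distribution $p$ on the family such that $\langle x,h\rangle^2\le2k\|h\|^2_{\Sigma(p)}$ for every member $x$ and every vector $h$.

**Fact 3 (Cesa-Bianchi and Lugosi, 2006, Theorem 11.8).** The Vovk–Azoury–Warmuth forecaster predicts
$$\hat y_t(x)=x^\top\Big(I+xx^\top+\sum_{s<t}x_sx_s^\top\Big)^{-1}\sum_{s<t}r_sx_s.$$
On any sequence of at most $T$ samples with $\|x_t\|\le1$ and $|r_t|\le1$, and for every $\theta\in\mathbb R^d$,
$$\sum_t(\hat y_t(x_t)-r_t)^2-\sum_t(\langle x_t,\theta\rangle-r_t)^2\le\|\theta\|^2+d\ln(1+T).$$

**Fact 4.** Let $\bar M\succeq c\,yy^\top$ have rank at most $k$, where $c>0$. Let $P$ project on the top $k$ left singular vectors of a matrix $M$ of the same size. Then $c\|(I-P)y\|^2\le2\|M-\bar M\|$.

*Proof.* By the Eckart–Young theorem, $\|(I-P)M\|\le\|M-\bar M\|$. Hence $c\|(I-P)y\|^2\le\|(I-P)\bar M(I-P)\|\le2\|M-\bar M\|$. ∎

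**Fact 5.** Let $q_1$ be uniform on $k$ experts, and let $q_{t+1}(a)\propto q_t(a)e^{\eta g_t(a)}$, where $|\eta g_t(a)|\le1$. For every expert $a$ and every initial segment of rounds,
$$\sum_t\big(g_t(a)-\langle q_t,g_t\rangle\big)\le\frac{\ln k}\eta+\eta\sum_t\langle q_t,g_t^2\rangle.$$

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$,
$$\eta\sum_tg_t(a)-\ln k\le\sum_t\ln\langle q_t,e^{\eta g_t}\rangle\le\sum_t\big(\eta\langle q_t,g_t\rangle+\eta^2\langle q_t,g_t^2\rangle\big).\qquad∎$$
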